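# The Bias–Variance Frontier for Instrumental Variable Estimation of Average Partial Causal Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

The average partial causal effect (APCE) of a continuous treatment solves an integral equation whose kernel must be estimated. We determine how far the resulting bias can be reduced in the separable instrumental variable model with bounded treatment and instrument and bounded outcome second moment. Suppose the APCE satisfies a source condition of order $\nu$ for the kernel integrated over the instrument. Among all estimators with $N$ observations and variance at most $V\ge 1/N$, the smallest worst-case bias has order $(Nv)^{-\nu/2}$, where $v=\min\{\log(1+V),N\}$. With a known first stage, $V$ takes the place of $v$. If the operator is unknown but self-adjoint and positive, $v+v^3$ takes its place. A one-pass Picard iteration with momentum attains both unknown-operator frontiers. We also find the bias floor under unlimited variance for Sobolev classes whose degree of ill-posedness is known only to lie in an interval.

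## 1. Introduction

An instrumental variable (IV) $Z$ allows the effect of a treatment $X$ on an outcome $Y$ to be learned despite unmeasured confounding. The first stage, that is, the law of $X$ given $Z$, must be learned too, and errors in it cause bias. Consider many regional studies of the effect of schooling on wages. Averaging their estimates reduces the variance but leaves a common bias untouched. Each study should therefore accept more variance in return for less bias, if this exchange is possible.

Kawakami, Kuroki & Tian (2023), henceforth KKT, estimate the APCE by applying the Picard iteration to the integral equation of Wong (2022). They note that the estimated kernel causes an attenuation bias, and bound the expected error by $\mathcal O(N^{-1/2})$ (their Theorem 3.8). That bound assumes a bounded inverse, which a compact operator on an infinite-dimensional space cannot have. It leaves open how small the bias can be, and at what cost in variance.

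Minimax theory for nonparametric IV regression concerns total risk (Hall & Horowitz, 2005; Johannes & Schwarz, 2010; Chen & Reiss, 2011; Meunier et al., 2024). A lower bound on risk does not bound the bias of an estimator with large variance. Ghassami et al. (2025) give upper bounds for a debiased estimator. In linear IV models, unbiased estimation is impossible with an unrestricted first stage (Hirano & Porter, 2015). It is possible with one regressor, a known first-stage sign, and Gaussian errors of known covariance (Andrews & Armstrong, 2017). Outside IV, Doss & Sethuraman (1989) show that removing bias can make the variance diverge, and Low (1995) and Derumigny & Schmidt-Hieber (2023) quantify the trade-off in models such as Gaussian white noise. To our knowledge, matching bounds have not been available for an IV equation with an unknown operator.

In this paper, we obtain such bounds for source classes at every variance budget (Theorem 3.2 and Table 1). Up to variance of order one, ignorance of the first stage costs only a constant factor. Beyond that point extra variance helps only logarithmically, and eventually it stops helping. As a consequence, averaging $M$ studies can match the rate of pooling their data exactly when $M=\mathcal O(N^\nu)$ (Corollary 3.3). We also give an exact formula for a relative form of the bias, with a uniform instrument and a small operator norm (Theorem 3.4), and the floor for Sobolev classes (Theorem 4.1).

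**Table 1:** Order of the smallest worst-case bias under a source condition of order $\nu$ for the integrated operator $A$ of Section 2.

| First stage | $1/N\le V\le 2$ | $2\le V\le e^N$ | $V\ge e^N$ |
|---|---|---|---|
| Known | $(NV)^{-\nu/2}$ | $(NV)^{-\nu/2}$ | $(NV)^{-\nu/2}$ |
| Unknown | $(NV)^{-\nu/2}$ | $(N\log V)^{-\nu/2}$ | $N^{-\nu}$ |
| Unknown, $A=A^*\succeq0$ | $(NV)^{-\nu/2}$ | $(N\log^3V)^{-\nu/2}$ | $N^{-2\nu}$ |

We borrow two ideas. The link between bias and polynomial approximation rests on Halmos (1946) and was used by Lepski et al. (1999) and Paninski (2003). Accelerated iterations and their optimality for noiseless linear equations are classical (Hanke, 1991; Nemirovsky, 1992), and averaged stochastic versions appear in Dieuleveut et al. (2017).

## 2. Notation and Background

Let $\mathcal H=L^2[0,1]$, with norm $\|\cdot\|$. For an operator $A$, write $A^*$ for its adjoint and $|A|=(A^*A)^{1/2}$. For $j\ge1$, set $\phi_j(x)=\sqrt2\cos(\pi jx)$ and $\psi_j(x)=\sqrt2\sin(\pi jx)$. Positive constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, never depend on $N$ or $V$.

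**IV Model.** We use KKT's structural causal model (SCM) under their separability II:
$$Y:=f_{Y_1}(X,\boldsymbol u_Y)+f_{Y_2}(\boldsymbol H,\boldsymbol u_Y),\quad X:=f_X(Z,\boldsymbol H,\boldsymbol u_X),\quad Z:=f_Z(\boldsymbol u_Z),$$
with independent exogenous variables. The APCE is $\theta(x)=\mathbb E[\partial_xY_x]$. We observe $N$ i.i.d. copies of $(Z,X,Y)$.

**The Integral Equation.** Wong's equation is $\mu(z)=\int k(x,z)\theta(x)dx$, where
$$\mu(z)=\mathbb E[Y|Z=z_0]-\mathbb E[Y|Z=z],\qquad k(x,z)=\mathbb P(X\le x|Z=z)-\mathbb P(X\le x|Z=z_0).$$
Evaluate both sides at $Z$ and take covariances with $\mathbb 1_{Z\le z}$, a standard device for conditional moments (cf. Domínguez & Lobato, 2004). This gives $b=A\theta$, where
$$b(z)=-\mathrm{Cov}(\mathbb 1_{Z\le z},Y),\qquad (A\theta)(z)=\int_0^1\mathrm{Cov}(\mathbb 1_{Z\le z},\mathbb 1_{X\le x})\,\theta(x)\,dx. \tag{1}$$
Both $A$ and $b$ can be estimated without smoothing, even for a continuous instrument.

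**Assumption 1.** *$X,Z\in[0,1]$, $\mathbb E[Y^2]\le1$, $A$ is injective, and $\theta\in\mathcal H$ satisfies $b=A\theta$.*

**Positivity.** KKT's Lemma 3.2 asserts that the operator with kernel $k$ is self-adjoint and positive semi-definite. This does not follow from their assumptions. If $k$ is continuous on $[0,1]^2$ and $X$ has no atoms, then $k(0,\cdot)=k(1,\cdot)=0$. Symmetry would then force the same treatment law at $Z=0$ and $Z=1$.

For $A$ the property is more natural. It holds, for example, when $(X,Z)$ has the law of two conditionally i.i.d. measurements of a latent variable. We treat it as an optional hypothesis, indexed by $\gamma$:

- $\gamma=1$: no such restriction is imposed.
- $\gamma=2$: $A=A^*\succeq0$.

**The Frontier.** An estimator is an $\mathcal H$-valued statistic that is integrable under every model in the class $\mathcal C$ considered. Put $\mathbb V(\hat\theta)=\mathbb E\|\hat\theta-\mathbb E\hat\theta\|^2$. For $0<V\le\infty$, define
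$$\mathfrak B(N,V;\mathcal C)=\inf\Big\{\sup_{\mathcal C}\|\mathbb E\hat\theta-\theta\|\ :\ \sup_{\mathcal C}\mathbb V(\hat\theta)\le V\Big\}.$$

## 3. Source Classes

In this section, we measure regularity by a source condition (cf. Darolles et al., 2011). All proofs are in Appendix A.

Fix $\nu>0$ and a nondecreasing function $\rho:[0,\infty)\to[0,1]$ with $\rho(0)=0$, $\rho(1)=1$, and
$$\rho(t\lambda)\ge t^\nu\rho(\lambda)\qquad(0\le t\le1,\ \lambda\ge0). \tag{2}$$
The source condition of order $\nu$ is the case $\rho(\lambda)=\min\{\lambda,1\}^\nu$. The logarithmic choice $(1+\log_+(1/\lambda))^{-\nu}$, used for severely ill-posed problems, also qualifies.

**Assumption 2.** *$\theta=\rho(|A|)w$ for some $w\in\mathcal H$ with $\|w\|\le1$.*

Let $\mathcal S_\gamma$ be the class of SCMs in case $\gamma$ that satisfy Assumptions 1 and 2.

### 3.1. Momentum Picard estimator

Given two observations $(Z,X,Y)$ and $(Z',X',Y')$, let $U(z)=\mathbb 1_{Z\le z}-\mathbb 1_{Z'\le z}$. The operator with kernel $U(z)\mathbb 1_{X\le x}$ is unbiased for $A$ and has norm at most one. The function $-YU$ is unbiased for $b$. A *batch estimate* $(\hat A,\hat b)$ averages these over the pairs in a batch. Let $m=\lceil2\nu\rceil$.

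**Algorithm 1** Momentum Picard estimator

1. **Input:** $N$ observations, the case $\gamma$, and an integer $1\le d\le N/(4m)$.
2. Form $2md$ disjoint batches of $B=\lfloor N/(4md)\rfloor$ pairs each. Set $\theta_0=y_0=0$.
3. **For** $k=1,\dots,md$:
   - With an unused batch, set $y_k=y_{k-1}+\hat b-\hat A\theta_{k-1}$.
   - If $\gamma=2$, set $\theta_k=\theta_{k-1}+y_k$.
   - If $\gamma=1$, take another unused batch and set $\theta_k=\theta_{k-1}+\hat A^*y_k$.
4. **Return** $\hat\theta=\sum_{k=0}^{md}\alpha_k\theta_k$. Here $\alpha_k=\mathbb P(\max\{\Xi,-\Xi-1\}=k)$, and $\Xi$ is a sum of $m$ independent uniform variables on $\{-d,\dots,d\}$.

The Picard iteration adds the current residual at each step. Algorithm 1 adds the accumulated residual and never reuses data.

### 3.2. Properties of the estimator

**Theorem 3.1.** *On $\mathcal S_\gamma$, Algorithm 1 satisfies*
$$\|\mathbb E\hat\theta-\theta\|\le\rho(d^{-\gamma}),\qquad \mathbb V(\hat\theta)\le\tau\exp\big(\tau^{1/(2\gamma-1)}\big),\qquad \tau=Cd^{2\gamma}/N,$$
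*where $C$ depends only on $\nu$.*

**Optimality.** Our main result shows that no estimator avoids the exponential growth of the variance.

**Theorem 3.2.** *For $N\ge1$ and $0<V\le\infty$, let*
$$v=\min\{\log(1+V),N\},\qquad \lambda_\gamma=\big(N\max\{v,v^{2\gamma-1}\}\big)^{-1/2}.$$
*Then, with constants depending only on $\nu$,*
$$\mathfrak B(N,V;\mathcal S_\gamma)\asymp\rho(\lambda_\gamma).$$

The lower bound uses only regular models. In them, $X$ and $Z$ are uniform with a fixed positive correlation, their joint density is bounded above and below, the first stage is complete, and $|Y|\le1$. Moreover, $Y=g(X)+H$ with $H$ fully independent of $Z$.

If the law of $(Z,X)$ is revealed to the estimator, the frontier is instead $\rho((NV)^{-1/2})$ for $N\ge2$ and all finite $V$ (Appendix A.3). This gives the first row of Table 1. KKT's Corollary 3.10 has a leading variance term of order $(\alpha T)^2/N$ after $T$ steps of size $\alpha$. Combined with the noiseless Picard bias $(\alpha T)^{-\nu}$ for a positive operator, that term traces the same row. By Theorem 3.2, no estimator can follow this row as $V\to\infty$ when the first stage is unknown.

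For a source condition of order $\nu$, a worst-case bias of $\mathcal O(N^{-1/2})$ with bounded variance is possible exactly when $\nu\ge1$. With unlimited variance, it is possible exactly when $\nu\ge1/(2\gamma)$.

**Averaging Studies.** Suppose $M=M_N\ge1$ independent studies of size $N$ sample the same model and apply the same estimator, and the results are averaged. Zhang et al. (2015) analyze this scheme for kernel ridge regression. The next result covers every choice of estimator.

**Corollary 3.3.** *Let $\rho(\lambda)=\min\{\lambda,1\}^\nu$. On $\mathcal S_\gamma$, the minimax mean squared error from the pooled data has order $(NM)^{-\nu/(\nu+1)}$. As $N\to\infty$, averaging can attain this order if and only if $M=\mathcal O(N^\nu)$.*

**An Exact Formula.** The *relative bias* of an estimator on a class is the least $\beta$ such that $\|\mathbb E\hat\theta-\theta\|\le\beta\|w\|$ throughout the class, with $w$ as in Assumption 2.

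**Theorem 3.4.** *Let $0<\kappa\le10^{-3}$. Consider the models in $\mathcal S_\gamma$ with $Z$ uniform and $\|A\|\le\kappa$. With no variance constraint, the infimum of the relative bias over all estimators equals*
$$\inf_{\deg r\le N,\ r(0)=1}\ \sup_{\lambda\in I_\gamma}\rho(|\lambda|)\,|r(\lambda)|,\qquad I_1=[-\kappa,\kappa],\quad I_2=[0,\kappa],$$
*where $r$ ranges over real polynomials. For $\gamma=1$ and $\rho(\lambda)=\min\{\lambda,1\}$, it equals $\kappa/(2\lfloor N/2\rfloor+1)$.*

This is the error of the best noiseless polynomial iteration of degree $N$. In this sense, one observation is worth exactly one iteration.

## 4. Sobolev Classes

In this section, we impose smoothness directly on the APCE. Let $T$ be the infinite matrix with entries
$$T_{jk}=\mathrm{Cov}(\phi_j(Z),\phi_k(X))=\pi^2jk\langle\psi_j,A\psi_k\rangle.$$
Let $T_D$ be its leading $D\times D$ block, and write $\|u\|_t^2=\sum_jj^{2t}u_j^2$.

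**Assumption 3.** *$\sum_jj^{2s}\langle\theta,\psi_j\rangle^2\le1$. Moreover, $\|Tu\|_0\le\|u\|_{-a_0}$ for all $u\in\ell^2$, and $\|T_Du\|_0\ge c_0\|u\|_{-a_1}$ for all $D$ and $u\in\mathbb R^D$.*

These are link conditions of the kind used by Chen & Reiss (2011) and Johannes & Schwarz (2010). They place the degree of ill-posedness between $a_0$ and $a_1$. When $a_0=0$ and both marginals are uniform, the upper condition holds automatically. Let $\mathcal W_\gamma$ be the class of SCMs in case $\gamma$ that satisfy Assumptions 1 and 3.

**Theorem 4.1.** *Let $s>0$, $0\le a_0<a_1$, $a_1>1$, and $0<c_0\le(32\sum_jj^{-a_1})^{-1}$. Then*
$$\mathfrak B(N,\infty;\mathcal W_\gamma)\asymp N^{-\gamma s/(a_1-a_0)}.$$

The exponent depends on the links only through $a_1-a_0$. The floor is thus set by uncertainty about the degree of ill-posedness. Positivity again doubles the exponent.

## 5. Conclusion

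For source classes, we have determined the whole bias–variance frontier of APCE estimation up to constants, and attained it with a one-pass Picard iteration with momentum. The source and positivity conditions refer to the integrated operator $A$. For Sobolev classes we have determined only the endpoint $V=\infty$, and we leave the rest of that frontier open.

## References

Andrews, I. and Armstrong, T. B. Unbiased instrumental variables estimation under known first-stage sign. *Quantitative Economics*, 8, 2017.

Chen, X. and Reiss, M. On rate optimality for ill-posed inverse problems in econometrics. *Econometric Theory*, 27, 2011.

Darolles, S., Fan, Y., Florens, J.-P., and Renault, E. Nonparametric instrumental regression. *Econometrica*, 79, 2011.

Derumigny, A. and Schmidt-Hieber, J. On lower bounds for the bias-variance trade-off. *Annals of Statistics*, 51, 2023.

Dieuleveut, A., Flammarion, N., and Bach, F. Harder, better, faster, stronger convergence rates for least-squares regression. *JMLR*, 18, 2017.

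Domínguez, M. A. and Lobato, I. N. Consistent estimation of models defined by conditional moment restrictions. *Econometrica*, 72, 2004.

Doss, H. and Sethuraman, J. The price of bias reduction when there is no unbiased estimate. *Annals of Statistics*, 17, 1989.

Ghassami, A., Robins, J. M., and Rotnitzky, A. Debiased ill-posed regression. arXiv:2505.20787, 2025.

Hall, P. and Horowitz, J. L. Nonparametric methods for inference in the presence of instrumental variables. *Annals of Statistics*, 33, 2005.

Halmos, P. R. The theory of unbiased estimation. *Annals of Mathematical Statistics*, 17, 1946.

Hanke, M. Accelerated Landweber iterations for the solution of ill-posed equations. *Numerische Mathematik*, 60, 1991.

Hirano, K. and Porter, J. R. Location properties of point estimators in linear instrumental variables and related models. *Econometric Reviews*, 34, 2015.

Johannes, J. and Schwarz, M. Partially adaptive nonparametric instrumental regression. arXiv:1003.3128, 2010.

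Kawakami, Y., Kuroki, M., and Tian, J. Instrumental variable estimation of average partial causal effects. *ICML*, 2023.

Lepski, O., Nemirovski, A., and Spokoiny, V. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113, 1999.

Low, M. G. Bias-variance tradeoffs in functional estimation problems. *Annals of Statistics*, 23, 1995.

Meunier, D., Li, Z., Christensen, T., and Gretton, A. Nonparametric instrumental regression via kernel methods is minimax optimal. arXiv:2411.19653, 2024.

Nemirovsky, A. S. Information-based complexity of linear operator equations. *Journal of Complexity*, 8, 1992.

Paninski, L. Estimation of entropy and mutual information. *Neural Computation*, 15, 2003.

Rivlin, T. J. *The Chebyshev Polynomials*. Wiley, 1974.

Wong, W. H. An equation for the identification of average causal effect in nonlinear models. *Statistica Sinica*, 32, 2022.

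Zhang, Y., Duchi, J., and Wainwright, M. Divide and conquer kernel ridge regression: A distributed algorithm with minimax optimal rates. *JMLR*, 16, 2015.

## Appendix A. Proofs

### A.1. Proof of Theorem 3.1

**Bias.** Let $G=A^*A$ if $\gamma=1$ and $G=A$ if $\gamma=2$. Then $G=|A|^{2/\gamma}$ and $0\preceq G\preceq I$. Each batch is independent of the current iterate, so $e_k=\mathbb E\theta_k-\theta$ satisfies
$$e_{k+1}=(2I-G)e_k-e_{k-1},\qquad e_{-1}=e_0=-\theta.$$
For a spectral value $g\in[0,1]$, define $\omega\in[0,\pi/3]$ by $2\sin(\omega/2)=\sqrt g$. Then $e_k$ is obtained from $e_0$ by the multiplier $\cos((k+\frac12)\omega)/\cos(\omega/2)$, a polynomial of degree $k$ in $g$. In particular, $\|\mathbb E\theta_k\|\le3$.

Since $\Xi$ is symmetric, $\mathbb E\hat\theta-\theta=-r_d(G)\theta$ with
$$r_d(g)=\frac{\mathbb E\cos((\Xi+\frac12)\omega)}{\cos(\omega/2)}=\mathbb E\cos(\Xi\omega)=\left(\frac{\sin((d+\frac12)\omega)}{(d+\frac12)\sqrt g}\right)^m.$$
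Thus
$$\deg r_d\le md,\qquad r_d(0)=1,\qquad |r_d(g)|\le\min\{1,(d\sqrt g)^{-m}\}. \tag{3}$$
The bias is at most $\sup_\lambda\rho(\lambda)\min\{1,(d^\gamma\lambda)^{-m/\gamma}\}$. By (2) and $m/\gamma\ge\nu$, this is at most $\rho(d^{-\gamma})$.

**Variance.** We first show that the successive variances satisfy $\sigma_0=0$ and
$$\sigma_k^2\le\frac CB\sum_{\ell=1}^k(k+1-\ell)^{2\gamma-2}(1+\sigma_{\ell-1}^2). \tag{4}$$

For $\gamma=2$, let $\sigma_k^2=\mathbb V(\theta_k)$. Eliminating $y$ gives, with $\theta_{-1}=0$,
$$\theta_\ell-(2I-A)\theta_{\ell-1}+\theta_{\ell-2}=b+\xi_\ell,\qquad \xi_\ell=\hat b-b-(\hat A-A)\theta_{\ell-1}.$$
The $\xi_\ell$ are martingale differences, and $\mathbb E\|\xi_\ell\|^2\le2(1+\mathbb E\|\theta_{\ell-1}\|^2)/B$. Also,
$$\theta_k-\mathbb E\theta_k=\sum_{\ell\le k}\Gamma_{k+1-\ell}\,\xi_\ell,$$
where $\Gamma_i$ has multiplier $\sin(i\omega)/\sin\omega$ and hence norm at most $i$. Orthogonality gives (4).

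For $\gamma=1$, let $\zeta_\ell\in\mathcal H^2$ hold the current $\theta$- and $y$-iterates after $\ell$ batches, and let $\sigma_\ell^2=\mathbb V(\zeta_\ell)$. Then
$$\zeta_\ell-(\theta,0)=M_\ell\{\zeta_{\ell-1}-(\theta,0)\}+\xi_\ell.$$
The $\xi_\ell$ are martingale differences with $\mathbb E\|\xi_\ell\|^2\le2(1+\mathbb E\|\zeta_{\ell-1}\|^2)/B$. The maps $M_\ell$ alternate between $(e,y)\mapsto(e,y-Ae)$ and $(e,y)\mapsto(e+A^*y,y)$.

Define $E_\pm(e,y)=\|e\|^2+\|y\|^2\pm\langle Ae,y\rangle$. Expanding shows that
$$E_+(e,y-Ae)=E_-(e,y),\qquad E_-(e+A^*y,y)=E_+(e,y).$$
Both forms lie between $\frac12$ and $\frac32$ times $\|e\|^2+\|y\|^2$. Every product of consecutive $M_\ell$ therefore has norm at most $\sqrt3$. Hence $\|\mathbb E\zeta_\ell\|\le3$, and orthogonality again gives (4).

For every $\eta>0$ we have $\sum_{i\ge1}i^{2\gamma-2}e^{-\eta i}\lesssim\eta^{1-2\gamma}$. Choose $\eta=(C'/B)^{1/(2\gamma-1)}$, with $C'$ so large that $C/B$ times this sum is at most $\frac12$. Induction in (4) gives $1+\sigma_k^2\le2e^{\eta k}$. Substituting this back, for $k\le K:=2md$,
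$$\sigma_k^2\le\frac{2CK^{2\gamma-1}}B\exp\Big\{\big(C'K^{2\gamma-1}/B\big)^{1/(2\gamma-1)}\Big\}.$$
Finally, $K^{2\gamma-1}/B\lesssim d^{2\gamma}/N$, and $\mathbb V(\hat\theta)\le\max_k\sigma_k^2$ by convexity. □

### A.2. Two lemmas for the lower bounds

Fix $a>1$ and an integer $J\ge1$. Put $c_a=(4\sum_jj^{-a})^{-1}$ and
$$p(x,z)=1+c_a\sum_{J\nmid j}j^{-a}\phi_j(x)\phi_j(z),\qquad h(x,z)=c_a\sum_{k\ge1}k^{-a}\phi_{kJ}(x)\phi_{kJ}(z).$$
Then $|p-1|\le\frac12$ and $|h|\le\frac12$. Let $q(y)=2\cos^2(\pi y)\mathbb 1_{|y|\le1/2}$, which is a $C^1$ density. For $|t|\le\frac18$ and $|\delta|\le\frac14$, define on $[0,1]^2\times[-1,1]$
$$f_{t,\delta}(z,x,y)=\tfrac12p(x,z)+t\,h(x,z)\,q\big(y-\delta\phi_J(x)\big). \tag{5}$$

**Lemma A.1.** *The function $f_{t,\delta}$ lies in $[\frac18,1]$. It is the observed density of an SCM with $Y:=\delta\phi_J(X)+H$, so $\theta=-\pi J\delta\psi_J$. Both $X$ and $Z$ are uniform, $T$ is diagonal, and $A\psi_j=(\pi j)^{-2}T_{jj}\psi_j$, where*
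$$T_{jj}=c_aj^{-a}\quad(J\nmid j),\qquad T_{kJ,kJ}=tc_ak^{-a}.$$
*For $t\ne0$, $A$ is injective and the first stage is complete. For $t>0$, $A=A^*\succeq0$.*

*Proof.* The bounds follow from $0\le q\le2$. The shifted $q$ is supported in $[-1,1]$, so integrating out $y$ gives the density $p+th$ of $(Z,X)$. The claims about the marginals, $T$, $A$ and completeness follow from its cosine expansion.

Given $Z=z$, the variable $H=Y-\delta\phi_J(X)$ has density
$$\frac12\int_0^1\mathbb 1_{|e+\delta\phi_J(x)|\le1}\,p(x,z)\,dx+tq(e)\int_0^1h(x,z)\,dx$$
at $e$. The second integral is zero. The indicator is a function of $\cos(\pi Jx)$, so its cosine series contains only frequencies divisible by $J$. It is therefore orthogonal to $p(\cdot,z)-1$. Hence $H$ is independent of $Z$.

To obtain the SCM, draw $Z$ and $H$ independently. Generate $X$ from its conditional quantile function given $(Z,H)$, evaluated at an independent uniform $u_X$. □

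For an estimator $\hat\theta$, put $S=-\langle\hat\theta,\psi_J\rangle/(\pi J)$, which estimates $\delta$. For $\delta_0>0$, define
$$r(t)=1-\frac{\mathbb E_{t,\delta_0}S-\mathbb E_{t,-\delta_0}S}{2\delta_0}. \tag{6}$$
All densities (5) are comparable, so $S$ is integrable under all of them if it is under one. They are affine in $t$ and do not depend on $\delta$ at $t=0$. Thus **$r$ is a polynomial of degree at most $N$ with $r(0)=1$**. If the bias is at most $\pi J\delta_0/2$ at both $(t,\pm\delta_0)$, then $|r(t)|\le\frac12$.

Write $I_1(t_0,t_1)=\{t:t_0\le|t|\le t_1\}$ and $I_2(t_0,t_1)=[t_0,t_1]$.

**Lemma A.2.** *Let $t_0,t_1>0$ and $d\ge1$. Suppose a real polynomial of degree at most $d$ equals $1$ at $0$ and has modulus at most $\frac34$ on $I_\gamma(t_0,t_1)$. Then $t_0\ge ct_1d^{-\gamma}$ for an absolute constant $c>0$.*

*Proof.* We may assume $t_0\le t_1/2$. We use Chebyshev's extremal inequality (Rivlin, 1974): a polynomial of degree at most $d$ that is bounded by one on $[x_0,x_1]\subset(0,\infty)$ has modulus at zero at most
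$$\left(\frac{1+\sqrt{x_0/x_1}}{1-\sqrt{x_0/x_1}}\right)^d.$$
For $\gamma=2$, this gives $\frac43\le\exp(Cd\sqrt{t_0/t_1})$. For $\gamma=1$, apply it to the even part, viewed as a polynomial in $t^2$ on $[t_0^2,t_1^2]$. This gives $\frac43\le\exp(Cdt_0/t_1)$. □

### A.3. Proof of Theorem 3.2

**Upper bound.** Take $d=\lfloor(\epsilon/\lambda_\gamma)^{1/\gamma}\rfloor$ for a small $\epsilon=\epsilon(\nu)>0$. If $d=0$, then $\lambda_\gamma>\epsilon$, and the zero estimator has bias at most $1\lesssim\rho(\lambda_\gamma)$.

Otherwise, $\lambda_\gamma\ge N^{-\gamma}$ ensures $d\le N/(4m)$. Theorem 3.1 and (2) give bias $\lesssim\rho(\lambda_\gamma)$, with $\tau\le C\epsilon^2\max\{v,v^{2\gamma-1}\}$. For small $\epsilon$, the variance bound is at most $v$ when $v\le1$, and at most $e^v-1$ when $v>1$. Both are at most $V$.

**Lower bound.** Use (5) with $a=J=2$. Since $x-\frac12$ has only odd cosine frequencies, the correlation of $X$ and $Z$ is a positive constant. For $0<t_0\le\frac18$, put
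$$\delta_0=\frac1{2\pi}\,\rho\Big(\frac{c_at_0}{4\pi^2}\Big).$$
By Lemma A.1, the model $(t,\delta)$ belongs to $\mathcal S_\gamma$ when $t\in I_\gamma(t_0,\frac18)$ and $|\delta|\le\delta_0$. So does $(t,0)$ for every $t\in(0,\frac18]$.

Suppose an estimator has variance at most $V$ and bias at most $\pi\delta_0$ on $\mathcal S_\gamma$. We show that
$$t_0\ge c\lambda_\gamma \tag{7}$$
for an absolute constant $c$. The choice $t_0=\min\{\frac18,c\lambda_\gamma/2\}$ then forces the bias to exceed $\pi\delta_0$, which is $\gtrsim\rho(\lambda_\gamma)$ by (2).

*Step 1: small variance.* At $t=t_0$, the score for $\delta$ in one observation is bounded by $Ct_0$. The Cauchy–Schwarz inequality gives $|\partial_\delta\mathbb E_{t_0,\delta}S|\le Ct_0\sqrt{NV}$ for $|\delta|\le\delta_0$. The mean of $S$ increases by at least $\delta_0$ across this interval. Hence $t_0\gtrsim(NV)^{-1/2}$. This proves (7) for $V\le1$, where $v\asymp V$.

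*Step 2: the coefficients of $r$.* Let $1<V<\infty$. Write $f_{t,\pm\delta_0}=f_{0,0}(1+t\chi_\pm)$. Under $f_{0,0}$ the functions $\chi_\pm$ are centered, with $|\chi_\pm|\le4$ and $|\chi_+-\chi_-|\le C\delta_0$. Letting $t\downarrow0$ at $\delta=0$ shows that $\mathbb V_{0,0}(S)\le V$.

Let $O_i$ be the $i$th observation. For $j\ge1$, the coefficient of $t^j$ in (6) is
$$r^{[j]}=-\frac1{2\delta_0}\mathbb E_{0,0}\Big[S\sum_{|I|=j}\Big\{\prod_{i\in I}\chi_+(O_i)-\prod_{i\in I}\chi_-(O_i)\Big\}\Big],$$
where $I$ ranges over subsets of $\{1,\dots,N\}$. The terms in braces are centered, orthogonal for distinct $I$, and bounded by $Cj4^{j-1}\delta_0$. Therefore, for an absolute constant $C_1\ge4$,
$$|r^{[j]}|\le\sqrt V\,C^j\binom Nj^{1/2}\le\sqrt V\big(C_1\sqrt{N/j}\big)^j. \tag{8}$$

*Step 3: truncation.* For $1<V\le\infty$, let
$$d=\min\{N,\lceil\log_2(4\sqrt V)\rceil\},\qquad t_1=\frac{\sqrt{d/N}}{2C_1}\le\frac18.$$
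If $d<N$, then (8) bounds the terms of degree above $d$ by a total of $\sqrt V2^{-d}\le\frac14$ on $|t|\le t_1$. If $d=N$, there are no such terms.

The degree-$d$ truncation of $r$ thus equals $1$ at $0$ and has modulus at most $\frac34$ on $I_\gamma(t_0,t_1)$. Lemma A.2 gives $t_0\gtrsim N^{-1/2}d^{1/2-\gamma}$. Since $d\lesssim v$, (7) follows. □

**Known first stage.** Step 1 uses a single law of $(Z,X)$ and applies to every finite $V$. It gives the lower bound $c\rho((NV)^{-1/2})$ even when that law is revealed. Conversely, estimate $b$ from $n=\lfloor N/2\rfloor$ pairs and invert $A$ on its singular values above $\lambda=(nV)^{-1/2}$. The variance is at most $V$ and the bias is at most $\rho(\lambda)$.

### A.4. Proof of Corollary 3.3

Apply Theorem 3.2 with sample size $NM$ and $V_*=(NM)^{-\nu/(\nu+1)}$. The optimal squared bias at this budget has order $V_*$. Every estimator either exceeds the budget or incurs at least that bias. This proves the pooled rate.

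Put $R=(M/N^\nu)^{1/(\nu+1)}$, so that $V_*=(NR)^{-\nu}=R/M$. The average has mean squared error $\|\mathbb E\hat\theta-\theta\|^2+\mathbb V(\hat\theta)/M$. If $R$ is bounded, Theorem 3.2 with $V=R$ attains order $V_*$.

Conversely, attaining this order requires variance at most $CR$ and squared bias $\lesssim(NR)^{-\nu}$. Since $NR\to\infty$, Theorem 3.2 gives
$$R\lesssim\log(1+CR)+\log^3(1+CR).$$
Hence $R$ is bounded. □

### A.5. Proof of Theorem 3.4

**Upper bound.** With $Z$ uniform, taking $U(z)=\mathbb 1_{Z\le z}-z$ in Section 3.1 gives an unbiased estimate of $(A,b)$ from one observation. Any product of at most $N$ factors can then be estimated without bias, using a different observation for each factor.

Fix an admissible $r$. For $\gamma=2$, write $1-r(\lambda)=\lambda F(\lambda)$ and estimate $F(A)b$. For $\gamma=1$, replace $r$ by its even part, write $1-r(\lambda)=\lambda^2F(\lambda^2)$, and estimate $F(A^*A)A^*b$. In both cases the bias is $-r(|A|)\rho(|A|)w$.

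**Lower bound.** Use (5) with $a=2$ and $J=1$, and set $\lambda=tc_a/\pi^2$. Then $\|A\|=|\lambda|$. Since $c_a/(8\pi^2)>10^{-3}$, every nonzero $\lambda\in I_\gamma$ occurs.

If the relative bias is $\beta$, the polynomial (6) satisfies $\rho(|\lambda|)|r(t)|\le\beta$ whenever $\lambda\in I_\gamma$ and $\pi\delta_0\le\rho(|\lambda|)$. As $\delta_0\downarrow0$, its coefficients converge, because $q$ has a bounded continuous derivative. The limit has degree at most $N$, equals $1$ at $0$, and satisfies the inequality on all of $I_\gamma$.

**Closed form.** For even $r$, the polynomial $\lambda r(\lambda)$ is odd, has degree at most $k=2\lfloor N/2\rfloor+1$, and has derivative $1$ at $0$. Bernstein's inequality, $|P'(0)|\le(k/\kappa)\sup_{[-\kappa,\kappa]}|P|$ for $\deg P\le k$, bounds its supremum below by $\kappa/k$. The rescaled Chebyshev polynomial of degree $k$ attains equality. □

### A.6. Proof of Theorem 4.1

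**Lower bound.** Use (5) with $a=a_1$ and
$$t_0=J^{-a_1}/8,\qquad t_1=J^{-a_0}/8,\qquad \delta_0=J^{-s-1}/4.$$
For $t\in I_\gamma(t_0,t_1)$, Lemma A.1 gives $c_0j^{-a_1}\le|T_{jj}|\le j^{-a_0}$. At $\delta=\pm\delta_0$ the Sobolev norm of $\theta$ is $\pi/4$. These models therefore belong to $\mathcal W_\gamma$.

If the bias is at most $\pi J\delta_0/2$, then (6) and Lemma A.2 give $J^{-(a_1-a_0)}\ge cN^{-\gamma}$. This fails for $J=\lceil(2N^\gamma/c)^{1/(a_1-a_0)}\rceil$. For this $J$, the bias must exceed $\pi J^{-s}/8$.

**Upper bound.** Put $u_j=-\langle\theta,\psi_j\rangle/(\pi j)$ and $\tilde b_j=\mathrm{Cov}(\phi_j(Z),Y)$. The equation $b=A\theta$ becomes $\tilde b=Tu$, with $\|u\|_{s+1}\le1$. An error $e$ in $u$ produces an error of norm $\pi\|e\|_1$ in $\theta$.

One pair of observations estimates any entry of $(T,\tilde b)$ without bias. Hence every polynomial of degree at most $n=\lfloor N/2\rfloor$ in finitely many entries has an unbiased estimator. It suffices to construct such polynomials approximating $u$.

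*Step 1: one refinement.* Fix a dimension $D$, and first suppose that $\tilde b=T_Du$ exactly in $\mathbb R^D$. Let $P=T_D^*$ if $\gamma=1$ and $P=I$ if $\gamma=2$, and put $Q=PT_D$. Then
$$c_0^{2/\gamma}\|e\|_{-a_1/\gamma}^2\le\langle Qe,e\rangle\le\|e\|_{-a_0/\gamma}^2. \tag{9}$$
For $\gamma=1$ this follows directly from Assumption 3. For $\gamma=2$ it then follows because $T_D\succeq0$ and the square root is operator monotone.

Set $\beta=s+1+a_0/\gamma$ and $\Delta=(a_1-a_0)/\gamma$. Define
$$W_J=\mathrm{diag}\big(j^{a_0/\gamma}\min\{1,J/j\}^\beta\big),\qquad |e|_J=\|W_J^{-1}e\|_0,\qquad G=W_JQW_J.$$
By (9), $0\preceq G\preceq I$. Take $r_d$ from (3) with $m=1$, and write $1-r_d(g)=gF_d(g)$. Consider the update
$$\hat u\leftarrow\hat u+W_JF_d(G)W_JP(\tilde b-T_D\hat u).$$
It raises the polynomial degree by at most $2d$. It changes the error $e=\hat u-u$ to $e'=W_Jr_d(G)W_J^{-1}e$. By (3),
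$$|e'|_J\le|e|_J,\qquad \langle Qe',e'\rangle\le d^{-2}|e|_J^2.$$
Use the first inequality for the coordinates $j>2J$. Use the second, together with (9), for $j\le2J$. This gives
$$|e'|_{2J}^2\le\big(2^{-2\beta}+CJ^{2\Delta}d^{-2}\big)|e|_J^2. \tag{10}$$

*Step 2: successive refinements.* Start from $\hat u=0$, so that $|e|_1=\|u\|_{s+1}\le1$. For $\ell=0,\dots,L-1$, apply the update with $J=2^\ell$ and $d=\lceil2^{\ell\Delta}(L-\ell)\rceil$. The total degree is at most $C_22^{L\Delta}$.

Choose the largest $L\ge1$ for which this is at most $n$. If there is none, $N$ is bounded and the zero estimator suffices. Otherwise $2^L\asymp N^{1/\Delta}$, and (10) shows that the final error satisfies
$$|e|_{2^L}^2\le2^{-2\beta L}\prod_{i\ge1}(1+Ci^{-2})\lesssim2^{-2\beta L}.$$
Since $\|e\|_1\le J^{1+a_0/\gamma}|e|_J$ for every $J$, we obtain $\|e\|_1\lesssim2^{-Ls}\asymp N^{-s/\Delta}$, uniformly in $D$.

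*Step 3: truncation.* In general, the first $D$ equations read $\tilde b_{\le D}=T_Du_{\le D}+\varepsilon$, with $\|\varepsilon\|_0\le D^{-s-1}$. The omitted part of $\theta$ has norm at most $D^{-s}$.

The output of Step 2 is linear in $\tilde b$. Its operator norm from $\|\cdot\|_0$ to $\|\cdot\|_1$ is bounded by a constant that depends on $N$ but not on $D$ or the model. Indeed, $\|T_D\|\le1$, each $F_d$ is bounded on $[0,1]$, and $\|W_Je\|_1\le J^{1+a_0/\gamma}\|e\|_0$. Taking $D=D(N)$ large makes both truncation errors at most $N^{-s/\Delta}=N^{-\gamma s/(a_1-a_0)}$. □
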